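# Universality of multidirectional discrimination and the number of hyperplanes it needs

Claude

*Autonomous unpublished manuscript*

## Summary

Multidirectional discrimination classifies by the sign of a product of affine functions. Each hyperplane reverses the predicted label along its whole extent, which suggests that such rules are rigid. We show instead that they come arbitrarily close to the Bayes error for every distribution in every dimension. A truncated multidirectional support vector machine, minimized globally with a suitably growing number of directions, is universally consistent. We then count the hyperplanes needed. For a polyhedral target of degree $D\geqslant2$ modulo two, and the least favourable distribution with margin $\gamma$ in the unit ball, the number needed to reach a fixed error below $2^{-D}$ has exact order $\log^D(1/\gamma)$ as $\gamma\to0$. The upper bound does not depend on the dimension. A boundary with nonzero curvature needs at least order $\gamma^{-1/2}$. The proofs also show that every deep rectified linear network equals a network with one hidden layer outside a set of arbitrarily small probability.

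*Some key words*: Classification; Hyperplane arrangement; Kakeya set; Margin; Parity machine; Probabilistic degree; Universal consistency.

## 1. Introduction

Huang et al. (2012) proposed classifying by the sign of a product of two affine functions, and suggested further factors for classes with many subpopulations. Their aim was to approach the flexibility of a nonlinear classifier with the economy of a linear one. Their theory treats two factors and three or four clusters. It leaves open which problems a product of hyperplanes can solve, and how many factors it needs.

There is reason to expect a negative answer. A product of hyperplanes colours space like a chessboard. A line that follows one edge of a triangular class continues past the vertices, where it creates an unwanted change of label. Further lines that repair this create changes of their own.

The classical approximation theorems do not help, because they allow real linear combinations of ridge functions (Cybenko, 1989; Hornik et al., 1989) or sums of products (Shin & Ghosh, 1995). A single product is known in physics as a parity machine and can fit finite samples (Biehl & Opper, 1991), but this does not control its error on a population.

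We show that the unwanted parts of the hyperplanes can be packed into a set of arbitrarily small probability. The closest earlier work is in geometric measure theory. Davies (1952) covered any measurable plane set by lines without increasing its area, Falconer (1986) obtained higher-dimensional versions, and Csörnyei (2001) treated general measures in the plane. We borrow their Venetian blind construction. Their theorems control a union of lines or hyperplanes, whereas we control an exact signed count of half-spaces.

Our second result gives the order of the number of hyperplanes for every polyhedral target, at any sufficiently small fixed error. The exponent is the modulo-two version of a degree introduced by Varchenko & Gel'fand (1987). For a target built from independent hyperplanes through a common point, we also treat larger errors, and the exponent becomes the probabilistic degree of Razborov (1987).

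The results concern approximation and global minimizers. We give no fast training algorithm, and we do not determine how the number of hyperplanes grows as the error tends to zero. All proofs are in the Supplementary Material below.

## 2. Multidirectional discrimination framework

### 2·1. *Review*

Let $f_j(x)=x^{\mathrm T}w_j+\beta_j$ $(j=1,\ldots,K)$ be affine functions on $\mathbb R^d$, with constants allowed. Multidirectional discrimination predicts $\mathrm{sign}(f_1\cdots f_K)$, and $K=2$ gives the rule of Huang et al. (2012).

It is often convenient to code the labels as 0 and 1. Write $H(u)=1$ for $u>0$ and $H(u)=0$ otherwise. A *$K$-directional rule* is a function
$$H\{f_1(x)\}+\cdots+H\{f_K(x)\}\pmod 2 .$$
Off the hyperplanes, it divides space into the same two classes as the sign of the product.

### 2·2. *Polyhedral targets*

Let $\Omega$ be the open unit ball. A *polyhedral rule* has the form
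$$r(x)=G[H\{h_1(x)\},\ldots,H\{h_m(x)\}],\tag{1}$$
where $G:\{0,1\}^m\to\{0,1\}$ is arbitrary and the $h_i$ are nonconstant affine functions. Decision trees and majority votes of linear classifiers have this form.

The *cells* are the components of $\Omega$ after removing the $m$ hyperplanes. The *degree* of $r$ is the least degree of a polynomial modulo two in $H(h_1),\ldots,H(h_m)$ that equals $r$ on every cell.

*Example* 1. For the twisted four-cluster configuration of Huang et al. (2012), the nearest-centre rule is $H(x_1)+H(x_2)$ modulo two. It has degree 1.

*Example* 2. For their three-cluster triangle, the nearest-centre rule is the wedge $H(x_2-x_1)H(x_2+x_1)$. It has degree 2.

*Example* 3. The orthant $H(x_1)\cdots H(x_m)$, with $m\leqslant d$, has degree $m$.

## 3. Universality and consistency

### 3·1. *Approximation*

THEOREM 1. *Let $X$ have any distribution on $\mathbb R^d$, let $A$ be a Borel set, let $w$ be a unit vector and let $\epsilon>0$. There are an even number $K$ and affine functions $f_1,\ldots,f_K$, with $\|w_j-w\|<\epsilon$ for all $j$, such that with probability at least $1-\epsilon$ no $f_j(X)$ vanishes and*
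$$\sum_{j=1}^K(-1)^jH\{f_j(X)\}=1_A(X).\tag{2}$$
*On this event, $f_1(X)\cdots f_K(X)<0$ if and only if $X\in A$.*

Taking $A$ to be the region where the Bayes rule is negative shows that products of hyperplanes approach the Bayes error. No density or smoothness is required.

The freedom to choose $w$ is a warning about interpretation. When $K$ is large, every direction vector of an almost optimal rule can put nearly all its weight on a variable that is pure noise.

The equality in (2) is exact, which has a consequence for neural networks. Write $u_+=\max(u,0)$.

COROLLARY 1. *Let $X$ have any distribution, and let $\phi$ be affine on each member of a finite Borel partition of $\mathbb R^d$. For every $\epsilon>0$ there is a finite sum $\psi=\sum_j\pm(f_j)_+$, with $f_j$ affine, such that $\mathrm{pr}\{\psi(X)=\phi(X)\}\geqslant1-\epsilon$.*

This covers rectified linear networks of any depth. Equality everywhere is impossible even for $\max(0,x_1,x_2)$ (Mukherjee & Basu, 2017).

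### 3·2. *A consistent classifier*

Let $(x_i,y_i)$ $(i=1,\ldots,n)$ be independent copies of $(X,Y)$, with $Y\in\{+1,-1\}$ and $d$ fixed. Put $T(u)=\max\{-1,\min(1,u)\}$ and consider
$$\frac12\sum_{j=1}^{K_n}\|w_j\|^2+C_n\sum_{i=1}^n\{1-y_is(x_i)\},\qquad s(x)=\prod_{j=1}^{K_n}T\{f_j(x)\}.\tag{3}$$
This is the multidirectional support vector machine criterion with each factor truncated.

COROLLARY 2. *Let $\hat s_n$ be a measurable choice of score for which* (3) *is within* 1 *of its infimum. If $K_n\to\infty$, $K_n\log n/n\to0$ and $nC_n\to\infty$, then for every distribution of $(X,Y)$ the error rate of $\mathrm{sign}(\hat s_n)$ converges almost surely to the Bayes error.*

We make no corresponding claim for the untruncated criterion.

## 4. Small-margin asymptotics

### 4·1. *Polyhedral case*

Fix a target $r:\Omega\to\{0,1\}$. A point has *margin* $\gamma$ if the open ball of radius $\gamma$ around it lies in $\Omega$ and $r$ is constant on that ball. Let $K_r(\gamma,\epsilon)$ be the least $K$ such that, for every distribution concentrated on points of margin $\gamma$, some $K$-directional rule disagrees with $r$ with probability at most $\epsilon$.

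THEOREM 2. *Let $r$ be a polyhedral rule* (1) *of degree $D$.*

(i) *If $D\leqslant1$, then $K_r(\gamma,\epsilon)\leqslant m+1$.*

(ii) *If $D\geqslant2$ and $0<\epsilon<2^{-D}$, then for all sufficiently small $\gamma$,*
$$c\log^D(1/\gamma)\leqslant K_r(\gamma,\epsilon)\leqslant C\log^D(1/\gamma).$$
*Here $c>0$ depends only on $D$ and $\epsilon$, and $C$ depends only on $m$ and $\epsilon$.*

The upper bound says that a fixed polyhedral structure can be matched with a number of parameters that is linear in $d$ and polylogarithmic in $1/\gamma$. The lower bound shows that $K$ in Theorem 1 must depend on the distribution, even for a wedge. For Example 2, every fixed error below $1/4$ costs order $\log^2(1/\gamma)$ hyperplanes.

Larger errors can lower the exponent. Let $\epsilon_D$ be the least number for which some random polynomial modulo two in $H(h_1),\ldots,H(h_m)$, of degree at most $D$, agrees with $r$ on each cell with probability at least $1-\epsilon_D$. Thus $\epsilon_1\geqslant\cdots\geqslant\epsilon_m=0$.

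*Assumption* 1. The $m$ hyperplanes in (1) have linearly independent normals and a common point in $\Omega$.

THEOREM 3. *Let $r$ be a polyhedral rule satisfying Assumption* 1.

(i) *If $\epsilon\geqslant\epsilon_1$, then $K_r(\gamma,\epsilon)\leqslant m+1$.*

(ii) *If $D\geqslant2$ and $\epsilon_D<\epsilon<\epsilon_{D-1}$, then $K_r(\gamma,\epsilon)/\log^D(1/\gamma)$ stays bounded away from zero and infinity as $\gamma\to0$.*

Under Assumption 1 this settles the order for all but finitely many $\epsilon$. For Example 3 with $D<m$, the construction of Razborov (1987) gives $\epsilon_D\leqslant2^{-D}$, and restriction to $D+1$ variables gives $\epsilon_D\geqslant2^{-D-1}$. For $2^{-m}<\epsilon<1/4$, the exponent in (ii) is therefore within one of $\log_2(1/\epsilon)$, however many faces the orthant has.

### 4·2. *Curved case*

*Assumption* 2. Near some $x_0\in\Omega$ we have $r=H(\phi)$, where $\phi$ is twice continuously differentiable, $\phi(x_0)=0$, $\nabla\phi(x_0)\neq0$, and $e^{\mathrm T}\nabla^2\phi(x_0)e\neq0$ for some $e$ orthogonal to $\nabla\phi(x_0)$.

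THEOREM 4. *For every target $r$ and all $\gamma,\epsilon>0$, $K_r(\gamma,\epsilon)$ is finite. Under Assumption* 2, *for each $\epsilon<1/2$ there is $c>0$ such that $K_r(\gamma,\epsilon)\geqslant c\gamma^{-1/2}$ for all sufficiently small $\gamma$.*

A curved quadratic boundary can thus be matched, but not at polylogarithmic cost.

## Supplementary material

### S1. *Marked paths*

For real $t$, let $\pi_t(a,b)=a+bt$, and write $|\cdot|$ for the length of a subset of $\mathbb R$. A *marked path* $P$ is a finite polygonal path in $\mathbb R^2$ with each edge marked $+$ or $-$. Let $P_+$ and $P_-$ be the unions of the edges with each mark.

LEMMA 1. *For $0<\tau<1$ and $\epsilon>0$ there is a marked path from $(0,0)$ to $(1,0)$ such that $|\pi_t(P_+)|\leqslant\epsilon$ for $t\in[-1,-\tau]$ and $|\pi_t(P_-)|\leqslant\epsilon$ for $t\in[\tau,1]$.*

*Proof.* Call the supremum of these lengths the cost of a marked path. Let $V(e)$ be the infimum of the cost over marked paths from $0$ to $e$. Scaling and concatenation show that $V$ is a seminorm. Reflecting and exchanging the marks gives $V(a,b)=V(a,-b)$. We claim that
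$$V(\tau,1)\leqslant(1-\tau)V(0,1).\tag{4}$$

Fix $k$ and put $e_j=(\tau,\,1-j(1-\tau)/k)$ for $j=0,\ldots,k$. For $t\in[-1,-\tau]$ we have $\pi_t(e_0)\leqslant0\leqslant\pi_t(e_k)$, so $|\pi_t(e_j)|\leqslant1/k$ for some $j$.

Define paths $P^j$ from $0$ to $e_j$ by downward induction. The path $P^k$ is a single edge, called a main edge. To obtain $P^{j-1}$, follow $P^j$ by the vertical edge $e_{j-1}-e_j$, shrink the result by a factor $M$, and concatenate $M$ copies. Take $M$ so large that $P^{j-1}$ lies within $1/k$ of the segment from $0$ to $e_{j-1}$. Copies of main edges remain main edges.

Let $S_j$ be the union of the main edges of $P^j$. For $|t|\leqslant1$, subadditivity and the choice of $M$ give, respectively,
$$|\pi_t(S_{j-1})|\leqslant|\pi_t(S_j)|,\qquad|\pi_t(S_j)|\leqslant|\pi_t(e_j)|+3/k.$$
Hence $|\pi_t(S_0)|\leqslant4/k$ for all $t\in[-1,-\tau]$.

Mark the main edges of $P^0$ with $+$. Its vertical edges have total length $1-\tau$. Replace each of them by a scaled copy of a nearly optimal marked path to $(0,1)$. This gives $V(\tau,1)\leqslant4/k+(1-\tau)V(0,1)$, and (4) follows as $k\to\infty$.

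Since $(0,1)=\{(\tau,1)-(\tau,-1)\}/2$, we also have $V(0,1)\leqslant V(\tau,1)$. By (4), both values are zero. These two vectors span $\mathbb R^2$, so $V(1,0)=0$. □

### S2. *Cutting a chain*

Identify a vector $p\in\mathbb R^{d+1}$ with the linear function $p(z)=p^{\mathrm T}z$. Affine functions of $x$ correspond to $z=(1,x)$. A *chain* $\Gamma$ is a finite list of oriented segments $[p,q]$ in $\mathbb R^{d+1}$. For $z\neq0$ put
$$N_\Gamma(z)=\sum_{[p,q]\in\Gamma}[H\{q(z)\}-H\{p(z)\}],\qquad\delta_\Gamma(z)=\inf_p\frac{|p(z)|}{\|z\|},$$
where the infimum is over all points of all the segments.

We call $z$ *regular* for $\Gamma$ if no endpoint vanishes at $z$. We say that $z$ *misses* $\Gamma$ if $\delta_\Gamma(z)>0$, in which case $z$ is regular and $N_\Gamma(z)=0$. If every point of $\Gamma'$ is within $\eta$ of $\Gamma$, then
$$\delta_{\Gamma'}\geqslant\delta_\Gamma-\eta.\tag{5}$$

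LEMMA 2. *Let $\Gamma$ be a chain, $u,v\in\mathbb R^{d+1}$, $\mu$ a finite Borel measure on $\mathbb R^{d+1}\setminus\{0\}$, and $\eta>0$. There is a chain $\Gamma'$ within $\eta$ of $\Gamma$ such that, outside a set of measure at most $\eta$:*

(a) *if $u(z)v(z)<0$, then $z$ misses $\Gamma'$;*

(b) *if $u(z)v(z)>0$ and $z$ is regular for $\Gamma$, then $z$ is regular for $\Gamma'$ and $N_{\Gamma'}(z)=N_\Gamma(z)$.*

*Proof.* Restrict $\mu$ to $\{u(z)v(z)\neq0\}$. By dividing the tolerance among the segments, we may assume that $\Gamma=[p,p+g]$.

*Step* 1. Suppose that $u=g$. Put $s=-p(z)/g(z)$ and $t=v(z)/g(z)$. After multiplying $v$ by a small positive constant, we can choose $\tau$ so that $\tau\leqslant|t|\leqslant1$ outside a set of measure $\eta/3$. Take $P$ from Lemma 1, with $\epsilon$ times the total mass of $\mu$ at most $\eta/3$.

For an integer $M$ and $\xi\in[0,1]$, map $P$ into $\mathbb R^{d+1}$ by
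$$(a,b)\longmapsto p+\{(i+\xi+a)g+bv\}/M\qquad(i=0,\ldots,M-1).$$
The $M$ copies join into a path from $p+\xi g/M$ to $p+g+\xi g/M$. Choose $M$ so large that this path is within $\eta$ of $\Gamma$ for every $\xi$, and that all regular $z$ outside a set of measure $\eta/3$ satisfy
$$\min\{|p(z)|,\ |p(z)+g(z)|\}>|g(z)|/M.\tag{6}$$

At $z$, the image of $(a,b)$ takes the value $g(z)\{i+\xi+\pi_t(a,b)-Ms\}/M$. Let $P_*$ be $P_+$ if $t<0$ and $P_-$ if $t>0$. Then $z$ misses every copy of $P_*$ unless $Ms-\xi\in\pi_t(P_*)+\mathbb Z$.

For fixed $z$ with $\tau\leqslant|t|\leqslant1$ and uniform $\xi$, this has probability at most $\epsilon$. A vertex of the path vanishes at $z$ with probability zero. By Fubini's theorem, we can fix $\xi$ so that neither event occurs outside a set of measure $\eta/3$.

Let $\Gamma'$ consist of the copies of the $+$ edges. If $t<0$, then $z$ misses $\Gamma'$. If $t>0$, then $z$ misses the $-$ edges, so $N_{\Gamma'}(z)$ equals the sum along the whole path. This sum telescopes, and by (6) it equals $N_\Gamma(z)$.

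*Step* 2. For general $u$, put $g_1=Ru+g$ and $g_2=Ru$. Choose $R$ so large that both have the sign of $u$ outside a set of measure $\eta/4$. Replace $\Gamma$ by the staircase that starts at $p+\xi u$ and takes $M$ pairs of steps $g_1/M$ and $-g_2/M$.

For large $M$ and small $\xi$, the staircase is within $\eta/2$ of $\Gamma$. By telescoping, it has the same value of $N$ at all regular $z$ outside a set of measure $\eta/4$. For each vertex, the zero sets belonging to different $\xi$ are disjoint on $\{u(z)\neq0\}$. Avoiding countably many $\xi$ therefore makes almost every $z$ regular for the staircase.

Now apply Step 1 to each of its $2M$ edges with tolerance $\eta/(4M)$, reversing orientations for the steps $-g_2/M$. □

Let $B=\prod_{i=1}^d(a_i,b_i)$ be a bounded box. Call $z=(z_0,\ldots,z_d)$ *inside* if all the products $(z_i-a_iz_0)(b_iz_0-z_i)$ are positive, and *outside* if at least one is negative. Thus $(1,x)$ is inside when $x\in B$, and outside when $x$ is not in the closure of $B$. Every nonzero $z$ with $z_0=0$ is outside.

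LEMMA 3. *Lemma* 2 *remains true when the conditions $u(z)v(z)<0$ and $u(z)v(z)>0$ are replaced by outside and inside, respectively.*

*Proof.* Apply Lemma 2 to the $d$ products in turn. At each step use a tolerance $\eta'\leqslant\eta/(2d)$ for which the current chain $\Gamma$ satisfies $\mu(0<\delta_\Gamma\leqslant\eta')\leqslant\eta/(2d)$. By (5), all other points that miss the current chain also miss the next. □

### S3. *Proofs for § 3*

*Proof of Theorem* 1. By regularity of the law of $X$, the set $A$ differs by probability at most $\epsilon/2$ from a finite union of open boxes of a fine grid. Shift the grid so that its hyperplanes have probability zero.

For each box $B$, start from the segment joining the affine functions $x^{\mathrm T}w-R$ and $x^{\mathrm T}w+R$. For large $R$, all points of $B$ are regular and have $N=1$. Apply Lemma 3 with $\mu$ the law of $(1,X)$ and a small tolerance.

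Outside a set of arbitrarily small probability, $(1,X)$ is regular for the resulting chain and $N(1,X)=1_B(X)$. The slopes of the endpoints are within $\epsilon$ of $w$. Listing the initial and final endpoints of all segments, over all boxes, gives (2). Since $K$ is even, the number of negative factors has the parity of $1_A(X)$. □

*Proof of Corollary* 1. Apply Theorem 1 to each member of the partition. Outside a set of probability $\epsilon/2$, $\phi$ is then a finite sum of terms $\pm hH(f)$, with $h$ and $f$ affine and $f(X)\neq0$. Wherever $R|f|>|h|$,
$$hH(f)=(Rf+h)_+-(Rf)_+.$$
Take $R$ sufficiently large. □

*Proof of Corollary* 2. Use the convention $\mathrm{sign}(0)=-1$. Let $L$ denote the error rate, $b$ the Bayes rule and $L^*$ its error. Put $Q(s)=E\{1-Ys(X)\}$, with empirical version $Q_n$. For $|s|\leqslant1$,
$$Q(s)-2L^*=E\{|E(Y\mid X)|\,|s(X)-b(X)|\}\geqslant L\{\mathrm{sign}(s)\}-L^*.\tag{7}$$

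Products of $K$ signs of affine functions give at most $(n+1)^{(d+1)K}$ labellings of $n$ points. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Ch. 12), the probability that the empirical and true errors of some such product differ by more than $\delta$ is at most
$$8(n+1)^{(d+1)K}\exp(-n\delta^2/32).$$

If $U$ is uniform on $[-1,1]$, then $T(u)=E\{\mathrm{sign}(u-U)\}$. Every score in (3) is therefore an average of such products. The Borel–Cantelli lemma gives $\sup_s|Q_n(s)-Q(s)|\to0$ almost surely.

Given $\delta>0$, apply Theorem 1 to $\{b=-1\}$ and multiply the factors by a large constant. This gives a fixed score $s^\circ$ with $Q(s^\circ)\leqslant2L^*+\delta$. After padding with factors equal to 1, it is available in (3) for large $n$. Thus $Q_n(\hat s_n)\leqslant Q_n(s^\circ)+O\{1/(nC_n)\}$, and (7) completes the proof. □

### S4. *Upper bounds in Theorems 2 and 3*

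An orthant is, up to boundaries, a union of dyadic boxes. Approximating the boxes separately would accumulate an error from each one. The next lemma gives a single chain whose dilates share their exceptional set. Products and powers of vectors are coordinatewise.

LEMMA 4. *Let $B=(1,2)^D$, let $U$ be uniform on $[0,1]^D$ and let $\epsilon>0$. There is a chain $\Gamma$ in $\mathbb R^{D+1}$ such that, for every $y$ with nonzero coordinates, with probability at least $1-\epsilon$,*
$$N_\Gamma(1,2^{k+U}y)=1_B(2^{k+U}y)\quad\text{for all }k\in\mathbb Z^D.$$

*Proof.* Let $Z=\sigma2^U$, where $\sigma$ is an independent uniform sign vector. The set $\{2^{k+U}y:k\in\mathbb Z^D\}$ has the law of $\{2^kZ:k\in\mathbb Z^D\}$ given $\sigma=\mathrm{sign}(y)$. It therefore suffices to treat the points $2^kZ$ with failure probability $2^{-D}\epsilon$.

Let $I$ be the set of $\lambda\in\{0,1,1/2,1/4,\ldots\}^{D+1}$ whose largest entry is 1. Let $I_j$ consist of those with at most $j$ nonzero entries. These sets are countable and compact. Moreover, $I_0$ is empty, $I_1$ is finite, and every accumulation point of $I_j$ lies in $I_{j-1}$.

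Put $z_\lambda=\lambda\,(1,Z)$. Each $(1,2^kZ)$ is a positive multiple of some $z_\lambda$. Almost surely every $z_\lambda$ is outside, with one exception: $(1,Z)$ is inside when $Z\in B$.

Call a chain *$j$-good* for $Z$ if both of the following hold:

- every outside point $z_\lambda$ with $\lambda\in I_j$ misses it;
- if $Z\in B$, then $(1,Z)$ is regular and has $N=1$.

The segment from the function $-z_0$ to the function $z_0$ is always 0-good. Put $\epsilon'=2^{-D}\epsilon/(D+1)$. Suppose that $1\leqslant j\leqslant D+1$ and that a nonrandom chain $\Gamma$ is $(j-1)$-good with probability at least $1-(j-1)\epsilon'$.

On that event, the continuous function $\lambda\mapsto\delta_\Gamma(z_\lambda)$ is positive on the compact set $I_{j-1}$. It is therefore bounded away from zero on all but finitely many elements of $I_j$. By continuity of probability, there are a nonrandom $\eta>0$ and a nonrandom finite set $F\subset I_j$ such that
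$$\delta_\Gamma(z_\lambda)>\eta\qquad(\lambda\in I_j\setminus F)\tag{8}$$
holds on that event, apart from probability $\epsilon'/2$.

Apply Lemma 3 with tolerance $\min(\eta,\epsilon'/2)$, taking $\mu$ to be the sum of the laws of $(1,Z)$ and of the $z_\lambda$ with $\lambda\in F$. The lemma deals with these finitely many points, while (5) and (8) deal with the rest of $I_j$. The new chain is $j$-good with probability at least $1-j\epsilon'$. The case $j=D+1$ gives the result. □

We now show that, for every polyhedral rule, every $D\geqslant1$, every $\epsilon>\epsilon_D$ and $\gamma\leqslant1/2$,
$$K_r(\gamma,\epsilon)\leqslant C\log^D(1/\gamma),\tag{9}$$
where $C$ depends only on $m$ and $\epsilon-\epsilon_D$. By Fubini's theorem, it is enough to construct a random rule of this size whose error probability at each point $x$ of margin $\gamma$ is at most $\epsilon$.

Discard hyperplanes that miss $\Omega$, and scale each $h_i$ to have unit slope. Then $|h_i|\leqslant2$ on $\Omega$. Let $\xi$ be uniform on the ball of radius $\gamma$ in the span of the normals, and put $y_i=h_i(x+\xi)$. The margin condition gives $r(x+\xi)=r(x)$.

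The span has dimension at most $m$, so $y_i$ has density at most $m/(2\gamma)$. With $\kappa=(\epsilon-\epsilon_D)/(2m^2)$, we therefore have $\kappa\gamma\leqslant|y_i|\leqslant2$ for all $i$, apart from probability $(\epsilon-\epsilon_D)/2$.

Independently, draw a random polynomial attaining $\epsilon_D$. It has at most $2^m$ monomials. When the bounds on the $y_i$ hold, each nonconstant monomial satisfies, almost surely,
$$\prod_{i\in S}H(y_i)=\sum_k1_B(2^{k+U}y_S).$$
Here $B$ and $U$ have dimension $|S|\leqslant D$, and each integer $k_i$ ranges over $-2\leqslant k_i\leqslant1+\log_2\{1/(\kappa\gamma)\}$.

Replace $1_B$ by $N_\Gamma$ from Lemma 4, with failure probability $2^{-m-1}(\epsilon-\epsilon_D)$ for each monomial. Each term is now a signed sum of a bounded number of functions $H(f)$, with $f$ affine in $x$. Reducing the total modulo two gives a rule of the required size and error probability at most $\epsilon$. This proves (9).

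The upper bounds in Theorems 2(ii) and 3(ii) follow, since $\epsilon_D=0$ when $r$ has degree $D$. For parts (i), use the same shift and note that a polynomial of degree at most one is already an $(m+1)$-directional rule. □

### S5. *Lower bounds in Theorems 2 and 3*

The degree of a function of signs $\sigma_j$ means its degree modulo two in the variables $H(\sigma_j)$. A function of $D$ signs has degree $D$ exactly when it takes the value 1 an odd number of times.

LEMMA 5. *Let $S_0,\ldots,S_k$ be independent and uniform on intervals of length $\ell$, and let $T_j=c_j\exp(S_j)$ for arbitrary real constants $c_j$. For $2\leqslant D\leqslant k$, the probability that*
$$\sigma\longmapsto H(T_0+\sigma_1T_1+\cdots+\sigma_kT_k)$$
*has degree at least $D$ is at most $C_k\ell^{-D}$, where $C_k$ depends only on $k$.*

*Proof.* We may assume that some $c_j\neq0$, so that almost surely no signed sum of all the terms vanishes. Attach a sign $\sigma_0$ to $T_0$ as well. Reversing all signs then complements the function.

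If the function depends on at most $D$ signs, regard it as a function of exactly $D$. It takes the value 1 exactly $2^{D-1}$ times, an even number, so its degree is below $D$. This remains true on fixing $\sigma_0=1$.

Degree at least $D$ therefore requires that the $D$ largest terms do not always determine the sign. After relabelling, $|T_1|\geqslant\cdots\geqslant|T_{D+1}|>0$ and, for some choice of signs,
$$|\pm T_1\pm\cdots\pm T_D|\leqslant k|T_{D+1}|.\tag{10}$$

Fix the labelling and the signs, and condition on $T_{D+1}$. Suppose that $i\leqslant\log|T_1/T_{D+1}|<i+1$ for an integer $i\geqslant0$. Each of $S_2,\ldots,S_D$ must then lie in a given interval of length $i+1$. Given these variables, (10) confines $|T_1|$ to an interval of length $2k|T_{D+1}|$, and hence $S_1$ to an interval of length at most $2k\exp(-i)$.

The probability is thus at most
$$\ell^{-D}\sum_{i\geqslant0}2k(i+1)^{D-1}\exp(-i).$$
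Sum over labellings and signs. □

A *frame of order $k$* consists of $x_0\in\Omega$ and vectors $e_1,\ldots,e_k$ such that no $h_i$ vanishes identically on $x_0+\mathrm{span}(e_1,\ldots,e_k)$. Consider the points
$$x_0+\sigma_1a_1e_1+\cdots+\sigma_ka_ke_k,\tag{11}$$
where the $a_j$ are positive and $a_1$ and all ratios $a_{j+1}/a_j$ are sufficiently small.

The sign of $h_i$ at (11) is that of the first nonzero term in its expansion. Hence each $H(h_i)$ depends on at most one $\sigma_j$, and $r$ becomes a function $\psi(\sigma)$ that does not depend on the $a_j$. Call the frame odd or even according to the number of ones of $\psi$. The next lemma is a local form of the flag criterion of Varchenko & Gel'fand (1987).

LEMMA 6. *If every frame of order $D$ is even, then $r$ has degree less than $D$.*

*Proof.* We prove this for any open convex set $\Omega$ in an affine space, any affine functions $h_i$ that are not identically zero, and any function on the cells. Give the zero function degree $-1$. We use induction on $D$ and then on $m$. The cases $D=0$ and $m=0$ are immediate.

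Let $E=\{h_m=0\}$. If $E$ misses $\Omega$ or is the zero set of another $h_i$, omit $h_m$. Otherwise define $J$, on each cell cut out of $E\cap\Omega$ by the other functions, as the sum modulo two of the values of $r$ on its two sides.

Append a normal $\nu$ of $E$ to a frame of order $D-1$ in $E$. The result is a frame of order $D$, whose parity for $r$ equals that of the original frame for $J$. By induction on $D$, $J$ is a polynomial $Q$ of degree at most $D-2$ in $H(h_1),\ldots,H(h_{m-1})$.

The function $r'=r+H(h_m)Q$ has no jump across $E$, so it is constant on the cells of the first $m-1$ functions. Every frame of order $D$ for all $m$ functions is even for $r'$, because $H(h_m)Q$ has degree below $D$.

Any other frame of order $D$ for the first $m-1$ functions lies in $E$. Adding a small multiple of $\nu$ to $e_D$ makes it a frame for all $m$ without changing the signs of the first $m-1$, so it too is even. By induction on $m$, $r'$ has degree below $D$, and therefore so does $r$. □

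Now suppose that we have a frame of order $k$ and a distribution $\rho$ of $\sigma$ under which every polynomial of degree below $D$ disagrees with $\psi$ with probability at least $\alpha>\epsilon$. Such a pair exists in both cases:

- For Theorem 2, Lemma 6 supplies an odd frame of order $D$. Take $\rho$ uniform and $\alpha=2^{-D}$.
- For Theorem 3, take $x_0$ to be the common point and $e_1,\ldots,e_m$ dual to the normals. Then $\psi$ is $G$, and the minimax theorem for finite games supplies $\rho$ with $\alpha=\epsilon_{D-1}$.

Put $\ell=\log(1/\gamma)/(2k+2)$. Draw $\sigma$ from $\rho$ and, independently, $S_j$ uniformly from $[-(2j+1)\ell,-2j\ell]$ for $j=0,\ldots,k$. Let $X$ be the point (11) with $a_j=\exp(S_j-S_0)$.

Both $a_1$ and the ratios $a_{j+1}/a_j$ are at most $\exp(-\ell)$, while $a_k\geqslant\gamma\exp(\ell)$. For small $\gamma$, the distance from $X$ to each hyperplane is at least a constant times $a_k$. Thus $X$ has margin $\gamma$ and $r(X)=\psi(\sigma)$.

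For any affine $f$, the quantity $\exp(S_0)f(X)$ has the form considered in Lemma 5. With probability at least $1-KC_k\ell^{-D}$ over the $S_j$, a given $K$-directional rule is therefore a polynomial in $\sigma$ of degree below $D$. Its error is at least $\alpha(1-KC_k\ell^{-D})$, so error at most $\epsilon$ forces
$$K\geqslant(1-\epsilon/\alpha)\ell^D/C_k.$$
This proves both lower bounds. □

### S6. *Proof of Theorem 4*

Cover $\Omega$ by half-open grid cubes of diameter below $\gamma/2$, and label each cube by the value of $r$ at one of its points in $\Omega$. At every point of margin $\gamma$ for $r$, this polyhedral rule agrees with $r$ and has margin $\gamma/2$. Finiteness follows from (9).

Under Assumption 2, consider the plane of points $x_0+te+s\nabla\phi(x_0)$. Near $x_0$, the boundary in this plane is a graph $s=g(t)$ for $|t|\leqslant t_0$, with $|g''|$ bounded away from zero. For a large constant $R$ and small $\gamma$, the two points $(t,g(t)\pm R\gamma)$ have opposite labels and margin $\gamma$. Choose $t$ and the sign uniformly.

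A function $H(f)$ can differ at these two points only if the zero set of $f$ in the plane is a line $s=a+bt$ with $|g(t)-a-bt|\leqslant R\gamma$. If three values of $t$ at mutual distances at least $\delta$ satisfy this inequality, their second divided difference gives $\delta^2=O(\gamma)$. The set of such $t$ therefore has length $O(\gamma^{1/2})$, uniformly in $f$.

A $K$-directional rule thus gives the two points the same label with probability at least $1-O(K\gamma^{1/2})$. Its error is at least $1/2-O(K\gamma^{1/2})$, which proves the bound. □
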